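\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\CP}{{\sf cp}}
\newcommand{\SY}{{\sf sym}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{How Much Overparametrization\\ Does Tensor Decomposition Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares fitting of a tensor of order $k\ge 3$ and rank $r$ by a sum of $N\ge r$ rank-one terms, in two models:
\begin{enumerate}
\item[(1)] The terms are general rank-one tensors (CP decomposition);
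\item[(2)] The target and the terms are symmetric.
\end{enumerate}
Both are teacher--student problems for two-layer networks with Gaussian inputs. We ask how large $N$ must be, as a function of $r$, for the loss to have no spurious valleys. In model (1) the answer is $\Theta(r^{k-1})$. In particular, third-order tensors need quadratic overparametrization. Below this width, gradient flow and alternating least squares can be trapped at relative error $1-o(1)$. Up to logarithmic factors in the width, this happens even for targets whose components are linearly independent, pairwise nearly orthogonal, and have condition number at most $4k$. In model (2) the answer is $\Theta(r^k)$ for $k\ge4$, and at least of order $r^2$ for $k=3$.
\end{abstract}

\section{Introduction}

Suppose we are given a tensor $T_*\in(\R^d)^{\otimes k}$ and wish to write it as a sum of rank-one terms. The usual approach is to fix a number of terms $N$, which we call the width, and run a local method on the loss
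\begin{equation}
L(\theta)=\|T(\theta)-T_*\|_F^2 .
\end{equation}
We consider the general and the symmetric parametrization:
\begin{align}
(\CP)\qquad T(\theta)&=\sum_{i=1}^N w_{1,i}\otimes\cdots\otimes w_{k,i}, & &w_{j,i}\in\R^d,\\
(\SY)\qquad T(\theta)&=\sum_{i=1}^N c_i\,w_i^{\otimes k}, & &c_i\in\R,\ w_i\in\R^d .
\end{align}
In each model, the rank $r$ of $T_*$ is the smallest width at which $L$ has a zero.

Both losses are population risks of two-layer networks with standard Gaussian inputs. The neurons are $\prod_j\<w_{j,i},x_j\>$ in model $\CP$, and $\|w_i\|^k{\rm He}_k(\<w_i,x\>/\|w_i\|)/\sqrt{k!}$ in model $\SY$, where ${\rm He}_k$ is the Hermite polynomial. Then $r$ is the width of the teacher and $N$ is the width of the student.

For matrices, overparametrization is unnecessary: all local minima are global already at $N=r$ \cite{BH89}. For $k\ge3$ this fails, and a common remedy is to take $N>r$. The guarantees for this remedy ask for a large power of $r$:
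\begin{itemize}
\item \emph{Gradient descent.} A modified gradient descent succeeds in model $\SY$ with $N$ of order $r^{2.5k}\log d$, at fixed accuracy \cite{WWLMG20}.
\item \emph{Alternating least squares (ALS).} For $k=3$, a randomly initialized version of ALS succeeds in model $\CP$ with $N=O(r^2)$ \cite{ASV25}.
\end{itemize}
These results leave open whether such widths reflect the problem or only its analysis. As far as we know, it had not been excluded that $N=O(r)$ removes every barrier from the landscape. We address the following question:
\begin{quote}
\emph{How large must $N$ be, in terms of $r$, so that every initialization is joined to an exact decomposition by a path along which the loss does not increase?}
\end{quote}
Following \cite{VBB19}, a \emph{spurious valley} is a connected component of a sublevel set $\{L\le t\}$ that contains no global minimizer. No such path can start in a spurious valley.

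\subsection{Summary of main results}

For ${\sf M}\in\{\CP,\SY\}$, let $N_{\sf M}(r)$ be the smallest $N_0\ge r$ such that $L$ has no spurious valley for any $N\ge N_0$, any $d$, and any target of rank at most $r$. For fixed $k$, we prove
\begin{equation}\label{eq:summary}
N_{\CP}(r)=\Theta(r^{k-1})\quad(k\ge3),\qquad\qquad N_{\SY}(r)=\Theta(r^{k})\quad(k\ge4),
\end{equation}
and $N_{\SY}(r)=\Omega(r^2)$ for $k=3$. The upper bounds adapt a known argument. Our contribution is the lower bounds, which give a spurious valley at every width between $r$ and the stated order. Three features deserve comment.

\medskip
\noindent\emph{Valleys last until the problem becomes linear.} Suppose we know the $r$-dimensional subspace that the target occupies in each mode. With $N=r^{k-1}$ we can freeze $k-1$ factors of every term at random in these subspaces, and fit the remaining factor by linear regression. By \eqref{eq:summary}, training all the factors does not give a benign landscape at any smaller order of width.

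\medskip
\noindent\emph{The bad targets are easy instances.} Their components are linearly independent, so simultaneous diagonalization recovers them \cite{LRA93}. In model $\CP$ they are polynomially conditioned. At the price of a logarithmic factor in the width, their condition number is bounded.

\medskip
\noindent\emph{A tensor of low rank can have a long and rigid decomposition.} This is the mechanism in model $\CP$. Take $k=3$ and let $x,y,z$ range over $\mathbb{F}_2^m$, with $q=2^m$. The tensor $\sum_{x+y+z=0}e_x\otimes e_y\otimes e_z$ has $q^2$ terms, but the Fourier transform shows that its rank is $q$. The long decomposition is not rigid, because terms that share a factor can be mixed. We prevent this by attaching pairwise non-parallel \emph{tags} $\tau(x)\in\R^2$ in cyclic order:
\begin{equation}\label{eq:example}
\sum_{x+y+z=0}\big(e_x\otimes\tau(y)\big)\otimes\big(e_y\otimes\tau(z)\big)\otimes\big(e_z\otimes\tau(x)\big).
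\end{equation}
The rank is now at most $8q$, and the $q^2$ terms cannot move without changing their sum. A student that fits part of the target in this way has no term left for the rest.

\medskip
Our results concern the landscape. They imply that descent methods fail from an open set of initializations, but we do not claim that this set has large probability under a standard random initialization. We also do not prove matching bounds in model $\SY$ with $k=3$. Sections \ref{sec:cp} and \ref{sec:sym} state the results for the two models, and the appendices contain the proofs.

\subsection{Further related work}

Venturi, Bandeira and Bruna \cite{VBB19} showed that a two-layer network has no spurious valleys once its width reaches the dimension of the span of all neurons. Our upper bounds are their argument, preceded by a reduction to the span of the target. They also constructed valleys for narrow networks, and Arjevani et al.\ \cite{ABKPT25} extended this to monomial activations of any degree with general convex losses. These results compare $N$ with the dimension $d$, and choose the input distribution or the loss adversarially. Here the loss is the Frobenius loss, and the rank of the target is far below $N$.

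Spurious local minima in teacher--student problems were established for ReLU networks in \cite{SS18}. Non-strict local minima are known to survive overparametrization in several models \cite{WWLMG20,ABKPT25,ZBGL26}. Such a minimum need not lie in a valley, since a path of constant loss may lead away from it. The minima that we construct are surrounded by a barrier. Positive landscape results for tensor decomposition concern orthogonal or random components and other objectives \cite{GHJY15,GM17}.

We borrow three ideas. The low rank of the addition table of an abelian group is the classical basis of fast convolution. A linearized model cannot fit the block of the target that is orthogonal to all its weights, as shown for quadratic networks in \cite{GMMM19}; we place the residual in this block. Finally, nonnegative polynomials vanishing on a grid were used to bound the number of atoms in moment problems \cite{RS18,DK21}. We use one as a confining potential in model $\SY$.

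\section{Main results: general tensors}\label{sec:cp}

Throughout, $k\ge3$ is fixed, and $c,C$ denote positive constants that depend only on $k$. The lower bounds are stated for $r\ge C$.

We call a nonempty open set $U$ of parameters a \emph{trap} if $L$ attains its infimum over $U$ and
\begin{equation}
0<\min_U L<\inf_{\partial U}L .
\end{equation}
Let $N$ be at least the rank of the target, so that the global minimum is zero. A minimizer in a trap is then a spurious local minimum. Its connected component in $\{L\le\min_UL\}$ does not meet $\partial U$, so it stays in $U$ and is a spurious valley.

\subsection{Wide models}

\begin{theorem}\label{thm:cp-upper}
In model $\CP$, let $T_*$ have rank at most $r$ and let $N\ge r^{k-1}$. Then every $\theta$ is joined to a zero of $L$ by a continuous path along which $L$ is nonincreasing.
\end{theorem}

\subsection{Polynomially conditioned targets}

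We say that $T_*$ is \emph{$\kappa$-conditioned of rank $r$} if $T_*=\sum_{s=1}^r a_{1,s}\otimes\cdots\otimes a_{k,s}$, where each factor matrix $A_j=(a_{j,1},\dots,a_{j,r})\in\R^{d\times r}$ has rank $r$ and condition number at most $\kappa$. Flattening shows that such a tensor has rank exactly $r$.

\begin{theorem}\label{thm:cp-lower}
In model $\CP$, let $d\ge r$ and
\[
r\le N\le\Big(\frac{r}{(k-1)2^{k+1}}\Big)^{k-1}.
\]
There is an $r^C$-conditioned target $T_*$ of rank $r$ for which $L$ has a trap, and $L\ge(1-C/r)\|T_*\|_F^2$ throughout this trap. The same conclusion holds for every target within Frobenius distance $r^{-C}$ of this one.
\end{theorem}

Theorems \ref{thm:cp-upper} and \ref{thm:cp-lower} give the first part of \eqref{eq:summary}. For $k=3$, valleys occur up to width $(r/32)^2$ and are absent from width $r^2$ on. The lower bound rests on the following generalization of \eqref{eq:example}.

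\begin{proposition}\label{prop:rigid}
Let $q\ge2$ be a power of two, $N\le q^{k-1}$ and $d\ge 2(k-1)q$. There is a parameter $\theta^\circ$ of width $N$, with orthonormal terms, such that $T(\theta^\circ)$ has rank at most $(k-1)2^kq$ and the kernel of the differential of $T$ at $\theta^\circ$ consists only of rescalings of the factors within each term.
\end{proposition}

\subsection{Well conditioned targets}

One might suspect that these valleys are caused by nearly dependent components. The next theorem rules this out.

\begin{theorem}\label{thm:cp-cond}
In model $\CP$, let $d\ge r$ and
\[
r\le N\le \frac{c\,r^{k-1}}{(\log r)^{k(k-1)}}.
\]
There is a $4k$-conditioned target $T_*$ of rank $r$ with the following properties.
\begin{enumerate}
\item[(a)] In each factor matrix, the cosine between two distinct columns is at most $C/\log r$ in absolute value.
\item[(b)] The loss has a local minimum whose Hessian is positive definite modulo rescalings. It lies in a trap on which $L\ge(1-C/\log r)\|T_*\|_F^2$.
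\end{enumerate}
\end{theorem}

A trap also confines methods that take long steps. By ALS we mean the standard sequential method, in which each step minimizes $L$ over the vectors of one mode.

\begin{corollary}\label{cor:als}
For the targets of Theorems \ref{thm:cp-lower} and \ref{thm:cp-cond}, there is a nonempty open set of initializations from which gradient flow and ALS satisfy $L\ge(1-C/\log r)\|T_*\|_F^2$ at all times.
\end{corollary}

Conversely, let $d=r$ and $N\ge r^{k-1}$. The products $w_{2,i}\otimes\cdots\otimes w_{k,i}$ then span $(\R^r)^{\otimes(k-1)}$ for almost every $\theta$, so one step of ALS reaches zero loss. Thus, in dimension $d=r$, the width at which ALS succeeds from almost every initialization, for every target of rank $r$, has order exactly $r^{k-1}$.

\section{Main results: symmetric tensors}\label{sec:sym}

We now turn to model $\SY$. We say that $T_*$ has \emph{$r$ independent components} if $T_*=\sum_{s=1}^r\lambda_sa_s^{\otimes k}$, with nonzero real $\lambda_s$ and linearly independent $a_s$.

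\subsection{Wide models}

\begin{theorem}\label{thm:sym-upper}
In model $\SY$, let $T_*$ have rank at most $r$ and let $N\ge\binom{r+k-1}{k}$. Then every $\theta$ is joined to a zero of $L$ by a continuous path along which $L$ is nonincreasing.
\end{theorem}

\subsection{Order four and higher}

\begin{theorem}\label{thm:sym-lower}
In model $\SY$ with $k\ge4$, let $d\ge r$, $n=\lfloor(r-2)/k\rfloor$ and $r\le N\le\sum_{j=0}^k\binom nj$. There is a target with $r$ independent components such that $L$ has a trap, for this target and all targets close enough to it.
\end{theorem}

This gives the second part of \eqref{eq:summary}, so imposing symmetry costs a further factor of order $r$. The mechanism is different from the one in Section \ref{sec:cp}. A part of the target of rank $O(n)$ confines each student neuron to one of $2^n$ wells. Within these wells, the best fit to the two remaining components needs of order $n^k$ neurons. For even $k$, the coefficients $\lambda_s$ have both signs.

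\subsection{Order three}

\begin{theorem}\label{thm:sym-cubic}
In model $\SY$ with $k=3$, let $d\ge r$ and $r\le N\le(r/272)^2$. There is a target with $r$ independent components such that $L$ has a trap, for this target and all targets close enough to it.
\end{theorem}

Hence, in both models and for every $k\ge3$, width $o(r^2)$ does not suffice to remove spurious valleys.

\begin{thebibliography}{WWLMG20}

\bibitem[ABKPT25]{ABKPT25} Y.~Arjevani, J.~Bruna, J.~Kileel, E.~Polak and M.~Trager, \emph{Geometry and optimization of shallow polynomial networks}, arXiv:2501.06074, 2025.

\bibitem[ASV25]{ASV25} D.~Arvanitakis, V.~Srinivas and A.~Vijayaraghavan, \emph{Guarantees for alternating least squares in overparameterized tensor decompositions}, NeurIPS, 2025.

\bibitem[BH89]{BH89} P.~Baldi and K.~Hornik, \emph{Neural networks and principal component analysis: learning from examples without local minima}, Neural Networks, 1989.

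\bibitem[DK21]{DK21} P.~di~Dio and M.~Kummer, \emph{The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions}, Mathematische Annalen, 2021.

\bibitem[GHJY15]{GHJY15} R.~Ge, F.~Huang, C.~Jin and Y.~Yuan, \emph{Escaping from saddle points: online stochastic gradient for tensor decomposition}, COLT, 2015.

\bibitem[GM17]{GM17} R.~Ge and T.~Ma, \emph{On the optimization landscape of tensor decompositions}, NeurIPS, 2017.

\bibitem[GMMM19]{GMMM19} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari, \emph{Limitations of lazy training of two-layers neural networks}, arXiv:1906.08899, 2019.

\bibitem[LRA93]{LRA93} S.~Leurgans, R.~Ross and R.~Abel, \emph{A decomposition for three-way arrays}, SIAM Journal on Matrix Analysis and Applications, 1993.

\bibitem[RS18]{RS18} C.~Riener and M.~Schweighofer, \emph{Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions}, Journal of Complexity, 2018.

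\bibitem[SS18]{SS18} I.~Safran and O.~Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML, 2018.

\bibitem[VBB19]{VBB19} L.~Venturi, A.~Bandeira and J.~Bruna, \emph{Spurious valleys in one-hidden-layer neural network optimization landscapes}, Journal of Machine Learning Research, 2019.

\bibitem[WWLMG20]{WWLMG20} X.~Wang, C.~Wu, J.~Lee, T.~Ma and R.~Ge, \emph{Beyond lazy training for over-parameterized tensor decomposition}, NeurIPS, 2020.

\bibitem[ZBGL26]{ZBGL26} J.~P.~Zimmermann, A.~Balakin, M.~Grillo and G.~Loho, \emph{Removing spurious minima for planar features by skip connections}, arXiv:2610.01728, 2026.

\end{thebibliography}

\appendix

\section{Technical background}

\subsection{Notation}

All norms are Euclidean or Frobenius norms, and $[n]=\{1,\dots,n\}$. We identify a tensor $X$ with the multilinear form $X(x_1,\dots,x_k)=\<X,x_1\otimes\cdots\otimes x_k\>$. A symmetric tensor is also identified with the polynomial $X(x)=\<X,x^{\otimes k}\>$. Mode indices $j$ are read modulo $k$.

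\subsection{A criterion for traps}

Rescaling the factors of a term leaves $L$ unchanged, so traps are unbounded in parameter space. It is easier to work with the terms. Let $\cX$ be the set of possible terms in the model at hand, including zero. Let $\pi(\theta)\in\cX^N$ be the list of terms of $\theta$. The map $\pi$ is continuous and onto.

\begin{lemma}\label{lem:trap}
Let $K$ be a compact subset of a Euclidean space. Let $\Phi:K\to\cX^N$ be continuous, with $\Phi({\rm int}\,K)$ open in $\cX^N$, and set $F(x)=\|\sum_i\Phi(x)_i-T_*\|^2$. If
\begin{equation}\label{eq:trap}
0<\min_KF<\min_{\partial K}F,
\end{equation}
then $U=\pi^{-1}(\Phi({\rm int}\,K))$ is a trap and $\min_UL=\min_KF$. The set of targets satisfying \eqref{eq:trap} is open.
\end{lemma}

\begin{proof}
The set $U$ is open, and its closure lies in the closed set $\pi^{-1}(\Phi(K))$. Hence $\pi(\partial U)\subseteq\Phi(\partial K)$, which gives $\inf_{\partial U}L\ge\min_{\partial K}F$. The minimum of $F$ is attained in ${\rm int}\,K$, so it equals $\min_UL$. By compactness, both minima in \eqref{eq:trap} are continuous in $T_*$.
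\end{proof}

We use two choices of $\Phi$.

\medskip
\noindent{\bf Model $\CP$.} Let $\theta^\circ=(w_{j,i})$ consist of unit vectors, and define
\[
\cS=\big\{\delta=(\delta_{j,i}):\ \<\delta_{j,i},w_{j,i}\>=0\text{ for all }i\text{ and all }j\ge2\big\}.
\]
This subspace is a complement of the rescaling directions $\delta_{j,i}=\lambda_{j,i}w_{j,i}$, $\sum_j\lambda_{j,i}=0$. We take $K=\{\delta\in\cS:\|\delta\|\le\rho\}$ with $\rho<1$, and $\Phi(\delta)=\pi(\theta^\circ+\delta)$.

To check openness, consider one term. Every $X\in\cX$ with $X(w_1,\dots,w_k)\neq0$ equals $\bigotimes_j(w_j+\delta_j)$ for a unique $\delta$ with $\delta_j\perp w_j$ for $j\ge2$. It is given by
\[
w_1+\delta_1=X(\,\cdot\,,w_2,\dots,w_k),\qquad
w_j+\delta_j=\frac{X(w_1,\dots,w_{j-1},\,\cdot\,,w_{j+1},\dots,w_k)}{X(w_1,\dots,w_k)}\quad(j\ge2),
\]
and so it depends continuously on $X$.

\medskip
\noindent{\bf Model $\SY$.} We take $\Phi(v_1,\dots,v_N)=(v_i^{\otimes k})_{i\le N}$. For any $e\ne0$, the map $v\mapsto v^{\otimes k}$ is a homeomorphism from $\{v:\<v,e\>>0\}$ onto the open set $\{X\in\cX:X(e)>0\}$. Its inverse is $X\mapsto X(\,\cdot\,,e,\dots,e)/X(e)^{(k-1)/k}$. So openness holds whenever each $v_i$ stays in an open half-space on ${\rm int}\,K$.

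\section{Proofs for general tensors}

\subsection{Wide models: proof of Theorem \ref{thm:cp-upper}}\label{app:upper}

Choose subspaces $W_j$ of dimension at most $r$ with $T_*\in W_1\otimes\cdots\otimes W_k$.

\medskip
\noindent{\bf Step 1. Move into the span of the target.} Fix a mode $j$. In every $w_{j,i}$, multiply the component orthogonal to $W_j$ by $t$. The model becomes $T'+tT''$, where $T''$ is orthogonal to both $T'$ and $T_*$. The loss $\|T'-T_*\|^2+t^2\|T''\|^2$ does not increase as $t$ goes from $1$ to $0$. After doing this for each mode, we have $w_{j,i}\in W_j$ for all $i,j$.

\medskip
\noindent{\bf Step 2. Make the features span.} Put $z_i=w_{2,i}\otimes\cdots\otimes w_{k,i}$. These vectors lie in $Z=W_2\otimes\cdots\otimes W_k$, and $\dim Z\le N$. If they do not span $Z$, then $z_m=\sum_{i\ne m}\alpha_iz_i$ for some $m$. The path
\[
w_{1,m}\mapsto(1-t)w_{1,m},\qquad w_{1,i}\mapsto w_{1,i}+t\alpha_iw_{1,m}\quad(i\neq m),\qquad t\in[0,1],
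\]
keeps $T(\theta)$ fixed and ends with $w_{1,m}=0$. We can then move the other factors of term $m$ at no cost, until $z_m$ is a rank-one element of $Z$ outside the previous span. This increases the dimension of the span. We repeat until the $z_i$ span $Z$.

\medskip
\noindent{\bf Step 3. Solve the linear problem.} Now $T_*=\sum_iw'_i\otimes z_i$ for some vectors $w_i'$. Along the segment from $(w_{1,i})$ to $(w'_i)$, the loss is multiplied by $(1-t)^2$. \qed

\subsection{The tagged decomposition: proof of Proposition \ref{prop:rigid}}

\subsubsection{Construction}\label{app:construction}

Let $G=\mathbb F_2^m$, $q=2^m\ge2$ and $N\le q^{k-1}$. To reach every value of $N$, we use $k-1$ separate pieces of the addition table of $G$. Write $N=\sum_{l=1}^{k-1}n_lq^{l-1}$ with $0\le n_l\le q$. For $l\in[k-1]$, choose sets $G_{l,j}\subseteq G$ with
\[
G_{l,j}=G\quad(j<l\text{ or }j=k),\qquad |G_{l,l}|=n_l,\qquad G_{l,j}=\{0\}\quad(l<j<k).
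\]
Define the alphabets $\Sigma=[k-1]\times G$ and $\Sigma_j=\{(l,u)\in\Sigma:u\in G_{l,j}\}$, and the set of words
\[
H=\Big\{\big((l,u_1),\dots,(l,u_k)\big):\ l\in[k-1],\ u_j\in G_{l,j},\ u_1+\cdots+u_k=0\Big\}.
\]
Then $|H|=N$, and \emph{two distinct words of $H$ differ in at least two positions}.

Let $b\ge2$, and let $\tau:\Sigma\to\R^b$ assign unit vectors with
\begin{equation}\label{eq:mu}
|\<\tau(s),\tau(s')\>|\le\mu<1\qquad\text{for all }s\ne s'.
\end{equation}
We index the terms by $h=(h_1,\dots,h_k)\in H$ and set
\begin{equation}\label{eq:w}
w_{j,h}=e_{h_j}\otimes\tau(h_{j+1})\in V_j:=\R^{\Sigma_j}\otimes\R^b,\qquad
T_0=\sum_{h\in H}w_{1,h}\otimes\cdots\otimes w_{k,h}.
\end{equation}
Given isometric embeddings of the spaces $V_j$ in $\R^d$, these vectors define a parameter $\theta^\circ$. For each $j$, the tensors $\bigotimes_{i\ne j}w_{i,h}$, $h\in H$, are orthonormal, because distinct words differ in some position other than $j$. In particular the terms of $T_0$ are orthonormal, and $\|T_0\|^2=N$.

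\subsubsection{The rank is small}

Let $\Omega=[k-1]\times G\times[b]^k$, and give each of its points mass $\nu=1/(qb^k)$. We write $\int$ for integration against this measure. Define linear maps $E_j:V_j\to L^2(\Omega)$ by
\begin{equation}\label{eq:E}
(E_jx)(l,t,\beta)=b\sum_{u\in G_{l,j}}(-1)^{t\cdot u}\,\tau_{\beta_{j-1}}(l,u)\;x\big((l,u),\beta_j\big).
\end{equation}

\begin{lemma}\label{lem:rank}
For all $x_j\in V_j$, we have $T_0(x_1,\dots,x_k)=\int\prod_jE_jx_j$. In particular, $T_0$ has rank at most $|\Omega|=(k-1)qb^k$.
\end{lemma}

\begin{proof}
Expand the product. The average over $t$ of $(-1)^{t\cdot(u_1+\cdots+u_k)}$ is the indicator of $u_1+\cdots+u_k=0$, and the powers of $b$ cancel. Therefore
\[
\int\prod_jE_jx_j=\sum_{h\in H}\sum_{\beta\in[b]^k}\prod_j\tau_{\beta_{j-1}}(h_j)\,x_j(h_j,\beta_j)
=\sum_{h\in H}\prod_j\sum_{\beta_j=1}^b\tau_{\beta_j}(h_{j+1})\,x_j(h_j,\beta_j).
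\]
The innermost sum is $\<w_{j,h},x_j\>$. Each point of $\Omega$ contributes one product of linear forms to the integral, which gives the rank bound.
\end{proof}

\subsubsection{The decomposition is rigid}

The differential of $T$ at $\theta^\circ$ is
\[
J\delta=\sum_{h\in H}\sum_{j=1}^kw_{1,h}\otimes\cdots\otimes\delta_{j,h}\otimes\cdots\otimes w_{k,h}.
\]

\begin{lemma}\label{lem:rigid}
For all $\delta\in\cS$, we have $\|J\delta\|^2\ge\gamma\|\delta\|^2$, where $\gamma=(1-\mu)^{k+1}$.
\end{lemma}

\begin{proof}
{\bf Step 1. Directions outside $V_j$.} Let $\delta^\perp_{j,h}$ be the component of $\delta_{j,h}$ orthogonal to $V_j$. For each $j$, these components contribute to $V_1\otimes\cdots\otimes V_j^\perp\otimes\cdots\otimes V_k$. These $k$ spaces are orthogonal to each other and to $V_1\otimes\cdots\otimes V_k$. Since the tensors $\bigotimes_{i\ne j}w_{i,h}$ are orthonormal, the total contribution to $\|J\delta\|^2$ is $\sum_{j,h}\|\delta_{j,h}^\perp\|^2$. We may therefore assume that
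\[
\delta_{j,h}=\sum_{s\in\Sigma_j}e_s\otimes\delta_{j,h}(s),\qquad\delta_{j,h}(s)\in\R^b.
\]

\noindent{\bf Step 2. Splitting into blocks.} The space $V_1\otimes\cdots\otimes V_k$ is an orthogonal sum of copies of $(\R^b)^{\otimes k}$, one for each word $y\in\Sigma_1\times\cdots\times\Sigma_k$. The vector $\delta_{j,h}(s)$ enters exactly one block of $J\delta$, namely the block of the word obtained from $h$ by writing $s$ in position $j$.

Fix $y$. For each $j$, at most one word $h^j\in H$ agrees with $y$ outside position $j$. Let $I$ be the set of $j$ for which it exists, and put $\xi_j=\delta_{j,h^j}(y_j)$. The block of $y$ equals $\sum_{j\in I}Y_j$, where the product tensor $Y_j$ has factor $\xi_j$ in mode $j$ and factor $\tau(h^j_{i+1})$ in each mode $i\ne j$. It suffices to prove
\begin{equation}\label{eq:block}
\Big\|\sum_{j\in I}Y_j\Big\|^2\ge\gamma\sum_{j\in I}\|\xi_j\|^2 .
\end{equation}
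Write $p_i=\tau(y_{i+1})$.

\medskip
\noindent{\bf Step 3. Blocks with $y\in H$.} Here $h^j=y$ for all $j$. The condition $\delta\in\cS$ gives $\xi_j\perp p_j$ for $j\ge2$. For $j<j'$, the factors of $Y_j$ and $Y_{j'}$ in mode $j'$ are $p_{j'}$ and $\xi_{j'}$. So the $Y_j$ are orthogonal, and \eqref{eq:block} holds with constant $1$.

\medskip
\noindent{\bf Step 4. Blocks with $y\notin H$.} Now $h^j_j\ne y_j$ for $j\in I$. Put $p'_{j-1}=\tau(h^j_j)$, so that $|\<p_{j-1},p'_{j-1}\>|\le\mu$. The factors of $Y_j$ are $\xi_j$ in mode $j$, $p'_{j-1}$ in mode $j-1$, and $p_i$ in every other mode $i$.

Fix orthonormal vectors $f,f'\in\R^b$. If $i+1\in I$, let $B_i$ be a linear map that sends $f$ to $p_i$, sends $f'$ to $p_i'$, and maps $\{f,f'\}^\perp$ isometrically onto $\{p_i,p_i'\}^\perp$. Otherwise, let $B_i$ be orthogonal with $B_if=p_i$. The squared singular values of every $B_i$ lie in $[1-\mu,1+\mu]$. We have $Y_j=(B_1\otimes\cdots\otimes B_k)Y_j'$, where $Y'_j$ has factors $B_j^{-1}\xi_j$ in mode $j$, $f'$ in mode $j-1$, and $f$ elsewhere.

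The tensors $Y_j'$ are orthogonal. Indeed, let $j\ne j'$. Since $k\ge3$, we cannot have both $j-1=j'$ and $j'-1=j$ modulo $k$. Say $j-1\ne j'$. Then in mode $j-1$ the factor of $Y'_j$ is $f'$, while that of $Y'_{j'}$ is $f$. It follows that
\[
\Big\|\sum_{j\in I}Y_j\Big\|^2\ge(1-\mu)^k\sum_{j\in I}\|B_j^{-1}\xi_j\|^2\ge\frac{(1-\mu)^k}{1+\mu}\sum_{j\in I}\|\xi_j\|^2 ,
\]
which implies \eqref{eq:block}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:rigid}}

Take $b=2$, and let the tags be the unit vectors at angles $\pi i/|\Sigma|$, $0\le i<|\Sigma|$. We call these the \emph{planar tags}. They satisfy \eqref{eq:mu} with
\begin{equation}\label{eq:planar}
\mu=\cos(\pi/|\Sigma|)\le1-2/|\Sigma|^2 .
\end{equation}
We have $\dim V_j\le2(k-1)q\le d$. Lemma \ref{lem:rank} bounds the rank. Lemma \ref{lem:rigid} shows that $J$ is injective on a complement of the rescalings. \qed

\subsection{Polynomially conditioned targets: proof of Theorem \ref{thm:cp-lower}}

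Let $q$ be the largest power of two with $(k-1)2^kq\le r-1$. Then $(k-1)2^{k+1}q\ge r$, so $N\le q^{k-1}$. Use the planar tags. By \eqref{eq:planar}, Lemma \ref{lem:rigid} holds with $\gamma\ge r^{-C}$. Since $\dim V_j<d$, we can choose unit vectors $o_j\perp V_j$. Put
\[
O=o_1\otimes\cdots\otimes o_k,\qquad\Lambda=r^k,\qquad T_1=T_0+\Lambda O,\qquad
\rho=\frac{\gamma}{2^{k+1}\Lambda},\qquad\eps=\frac{\sqrt\gamma\,\rho}{16}.
\]
By Lemma \ref{lem:rank}, $T_1$ has rank at most $r$.

\medskip
\noindent{\bf Step 1. Every target near $T_1$ has a trap.} Let $T_*=T_1+D$ with $\|D\|\le\eps$. Take $\delta\in\cS$ with $\|\delta\|=\rho$, and let $\Delta=T(\theta^\circ+\delta)-T_0$. Expanding each term gives $\|\Delta-J\delta\|\le2^k\rho^2\le\sqrt\gamma\rho/2$. Hence $\|\Delta\|\ge\sqrt\gamma\rho/2$ by Lemma \ref{lem:rigid}. Since $k\ge3$,
\[
2\Lambda|\<O,\Delta\>|=2\Lambda\Big|\sum_h\prod_j\<o_j,\delta_{j,h}\>\Big|\le2\Lambda\rho^3\le\frac{\gamma\rho^2}8\le\frac{\|\Delta\|^2}2 .
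\]
Therefore
\[
L(\theta^\circ+\delta)-L(\theta^\circ)=\|\Delta\|^2-2\Lambda\<O,\Delta\>-2\<D,\Delta\>\ge\|\Delta\|\Big(\frac{\|\Delta\|}2-2\eps\Big)>0 .
\]
On the whole ball $\|\delta\|\le\rho$ we have $\|T(\theta^\circ+\delta)\|\le2^kN\le2^kr^{k-1}$, while $\|T_*\|\ge r^k-1$. So $L\ge(1-C/r)\|T_*\|^2>0$ on this ball. Lemma \ref{lem:trap} gives the trap.

\medskip
\noindent{\bf Step 2. One of these targets is polynomially conditioned.} Lemma \ref{lem:rank} and \eqref{eq:E} give a decomposition of $T_1$ whose factor matrices $A_j\in\R^{d\times r}$, padded with zero columns, have norm at most $r^C$. Write a singular value decomposition $A_j=U_jS_jW_j^{\sf T}$, where $U_j\in\R^{d\times r}$ has orthonormal columns. Replace $A_j$ by $U_j(S_j+\alpha I)W_j^{\sf T}$, with $0<\alpha\le1$.

Each column moves by $\alpha$, so the tensor moves by at most $rk\alpha(r^C+1)^{k-1}$. Since $\eps$ is at least an inverse power of $r$, this is at most $\eps/2$ for $\alpha=r^{-C'}$, with $C'$ depending only on $k$. The new factor matrices have rank $r$ and condition number at most $(r^C+1)/\alpha$. Step 1 applies to the new tensor and to every target within $\eps/2$ of it. \qed

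\subsection{Well conditioned targets: proof of Theorem \ref{thm:cp-cond}}

A perturbation of size $r^{-C}$ cannot give a bounded condition number. We therefore use tags with entries $\pm b^{-1/2}$, for which $\theta^\circ$ remains an exact critical point under a large change of the target.

\subsubsection{Choice of the tags}

Put $\mu=1/(2k+2)$ and $b=\lceil16(k+1)^2\log r\rceil$. Let $q$ be the largest power of two with $(k-1)qb^k\le r$. Then $N\le q^{k-1}$, provided the constant $c$ in the theorem is small enough.

Draw the tags independently and uniformly from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, a given pair violates \eqref{eq:mu} with probability at most $2e^{-b\mu^2/2}\le2r^{-2}$. There are fewer than $r^2/2$ pairs, so some choice satisfies \eqref{eq:mu}. We fix such a choice. Lemma \ref{lem:rigid} then holds with $\gamma\ge1-(k+1)\mu=1/2$.

Add points of mass $\nu$ to $\Omega$ until it has exactly $r$ points, and extend the functions $E_jx$ by zero. Set $g_{j,h}=E_jw_{j,h}$.

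\begin{lemma}\label{lem:signs}
Each $E_j$ is an isometry. For all $j$ and $h$, we have $|g_{j,h}|\le1$ and $\prod_{i\ne j}g_{i,h}=g_{j,h}$ pointwise.
\end{lemma}

\begin{proof}
Orthogonality of the characters $t\mapsto(-1)^{t\cdot u}$, together with $\tau_\beta(s)^2=1/b$, gives
\[
\int(E_jx)^2=b^{-k}\sum_{\beta\in[b]^k}b\sum_{s\in\Sigma_j}x(s,\beta_j)^2=\|x\|^2 .
\]
Let $h=((l,u_1),\dots,(l,u_k))$. The function $g_{j,h}$ vanishes except at the points $(l,t,\beta)$ with this value of $l$, where
\[
g_{j,h}(l,t,\beta)=(-1)^{t\cdot u_j}\,b\,\tau_{\beta_{j-1}}(h_j)\,\tau_{\beta_j}(h_{j+1})\in\{\pm1\}.
\]
In the product over $j$, each factor $\tau_{\beta_j}(h_{j+1})$ appears twice, and $\sum_ju_j=0$. So $\prod_jg_{j,h}=1$ at these points, which proves the last claim.
\end{proof}

\subsubsection{The target}

Regard the $r$-dimensional space $L^2(\Omega)$ as a subspace of $\R^d$. Operators and tensors on it are extended by zero on its orthogonal complement. We embed $V_j$ by $E_j$, so that $\theta^\circ=(g_{j,h})$. Let $P_j=E_jE_j^{\sf T}$ be the orthogonal projection on the range of $E_j$. On $L^2(\Omega)$, define
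\[
M_j=P_j+\eta(I-P_j),\qquad\eta=\frac1{4k}.
\]
Lemma \ref{lem:rank} gives the first of the following identities, and the second defines the target:
\begin{equation}\label{eq:target}
T(\theta^\circ)(f_1,\dots,f_k)=\int\prod_jP_jf_j,\qquad\qquad T_*(f_1,\dots,f_k)=\int\prod_jM_jf_j .
\end{equation}
In the orthonormal basis $e_\omega=\nu^{-1/2}{\bf 1}_{\{\omega\}}$, this reads
\begin{equation}\label{eq:target2}
T_*=\nu^{1-k/2}\sum_{\omega\in\Omega}M_1e_\omega\otimes\cdots\otimes M_ke_\omega .
\end{equation}
The eigenvalues of $M_j$ on $L^2(\Omega)$ belong to $\{\eta,1\}$. So $T_*$ is $4k$-conditioned of rank $r$.

\subsubsection{Proof of Theorem \ref{thm:cp-cond}}

\noindent{\bf Step 1. Angles between components.} The images under $E_j$ of the standard basis of $V_j$ form an orthonormal basis of the range of $P_j$. By \eqref{eq:E}, they take values in $\{0,\pm\sqrt b\}$, and at most $q$ of them are nonzero at any given point. Hence $|\<e_\omega,P_je_{\omega'}\>|\le\nu qb=b^{1-k}$. Since $M_j^2=\eta^2I+(1-\eta^2)P_j$, the cosine between $M_je_\omega$ and $M_je_{\omega'}$ is at most $\eta^{-2}b^{1-k}$ in absolute value for $\omega\ne\omega'$. This proves (a).

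\medskip
\noindent{\bf Step 2. The gradient vanishes.} Let $R=T(\theta^\circ)-T_*$. Both $P_i$ and $M_i$ fix $g_{i,h}$. Evaluate $R$ with an arbitrary $x$ in mode $j$, and with $g_{i,h}$ in every other mode $i$. By \eqref{eq:target} and Lemma \ref{lem:signs}, the result is
\[
\int\Big(\prod_{i\ne j}g_{i,h}\Big)(P_j-M_j)x=\<g_{j,h},(P_j-M_j)x\>=\<(P_j-M_j)g_{j,h},x\>=0 .
\]
Thus $\<R,J\delta\>=0$ for all $\delta$.

\medskip
\noindent{\bf Step 3. The Hessian is positive.} For $j<j'$, let $R_{h,j,j'}(x,x')$ be the value of $R$ with $x,x'$ in modes $j,j'$, and with $g_{i,h}$ in every other mode $i$. We have $|g_{i,h}|\le1$. The operators $P_j$ and $M_j$ have norm at most $1$, and their difference has norm at most $\eta$. By the Cauchy--Schwarz inequality,
\[
|R_{h,j,j'}(x,x')|\le\int\big|(P_jx)(P_{j'}x')-(M_jx)(M_{j'}x')\big|\le2\eta\|x\|\|x'\| .
\]
For $\delta\in\cS$, the second-order term of $L(\theta^\circ+\delta)$ therefore satisfies
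\[
\|J\delta\|^2+2\sum_h\sum_{j<j'}R_{h,j,j'}(\delta_{j,h},\delta_{j',h})\ \ge\ \Big(\frac12-2\eta(k-1)\Big)\|\delta\|^2=\frac{\|\delta\|^2}{2k}.
\]
So $L(\theta^\circ+\delta)>L(\theta^\circ)$ on every small enough sphere $\|\delta\|=\rho$ in $\cS$.

\medskip
\noindent{\bf Step 4. The loss is large.} By \eqref{eq:target2} and $r\ge qb^k$,
\[
\|T_*\|^2\ge\eta^{2k}\,r\,\nu^{2-k}\ge\eta^{2k}(qb^k)^{k-1}\ge\eta^{2k}b^{k(k-1)}N .
\]
For small $\rho$, we have $\|T(\theta^\circ+\delta)\|\le2\sqrt N$ on the ball $\|\delta\|\le\rho$. On this ball, $L\ge(\|T_*\|-2\sqrt N)^2\ge(1-C/\log r)\|T_*\|^2$. Lemma \ref{lem:trap} now proves (b). \qed

\subsection{Descent methods: proof of Corollary \ref{cor:als}}

Let $U$ be the trap, and let $U_0=\{\theta\in U:L(\theta)<\inf_{\partial U}L\}$. This set is open and nonempty. A continuous path that starts in $U_0$, and on which $L$ never exceeds its initial value, cannot meet $\partial U$. So it stays in $U_0$. Gradient flow is such a path. The segment between two consecutive iterates of ALS is also such a path, because $L$ is convex in the vectors of one mode. The bound on $L$ holds throughout $U$. \qed

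\section{Proofs for symmetric tensors}

\subsection{Wide models: proof of Theorem \ref{thm:sym-upper}}

Let $W$ be the span of the components of $T_*$, so that $\dim W\le r$. In every $w_i$, multiply the component orthogonal to $W$ by $t$. The model becomes $\sum_{j=0}^kt^jT^{(j)}$, where $T^{(j)}$ has exactly $j$ modes in $W^\perp$. These tensors are orthogonal, so the loss is $\|T^{(0)}-T_*\|^2+\sum_{j\ge1}t^{2j}\|T^{(j)}\|^2$. It does not increase as $t$ goes from $1$ to $0$.

Now repeat Steps 2 and 3 of Appendix \ref{app:upper}, with $z_i=w_i^{\otimes k}$ and with $c_i$ in place of $w_{1,i}$. The space $Z$ is now the space of symmetric tensors on $W$. It is spanned by $k$-th powers and has dimension at most $\binom{r+k-1}k\le N$. \qed

\subsection{Order four and higher: proof of Theorem \ref{thm:sym-lower}}

It suffices to verify \eqref{eq:trap} for one target of rank at most $r$. Indeed, \eqref{eq:trap} is an open condition, and for $d\ge r$ such a target is a limit of targets with $r$ independent components.

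Write $v=(v_0,z,y)\in\R\times\R^n\times\R^{d-n-1}$, and let $e_0$ be the first basis vector. Define
\[
\cU=\{1\}\times\{\pm1\}^n\times\{0\},\qquad Q(v)=v_0^{k-4}\sum_{a=1}^n(z_a^2-v_0^2)^2 .
\]
Our target is
\[
T_*=S-MQ,\qquad S=e_0^{\otimes k}+g^{\otimes k},
\]
where $g\in\R^{n+1}\times\{0\}$ and $M>0$ are chosen below. The polynomials $v_0^k$ and $(z_a+iv_0)^k$, $i=1,\dots,k$, form a basis of the forms of degree $k$ in $(v_0,z_a)$. Hence $T_*$ has rank at most $kn+2\le r$.

\subsubsection{The fit within the wells}

Let $\cV$ be the linear span of $\{u^{\otimes k}:u\in\cU\}$, and let $\cC$ be the convex cone that this set generates. Forms of degree $k$ restrict on $\cU$ to the polynomials of degree at most $k$ on $\{\pm1\}^n$. So $D:=\dim\cV=\sum_{j=0}^k\binom nj$.

Let $m_N$ be the minimum of $\|X-S\|^2$ over nonnegative combinations $X$ of at most $N$ tensors $u^{\otimes k}$, $u\in\cU$. The minimum exists, since these $X$ form a finite union of closed cones. Note that $m_0=\|S\|^2$.

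\begin{lemma}\label{lem:strict}
There is a choice of $g$ for which $m_N<m_{N-1}$ for all $1\le N\le D$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection on $\cV$, and let $\bar U$ be the average of $u^{\otimes k}$ over $\cU$. By symmetry, $\<\bar U,u^{\otimes k}\>=\|\bar U\|^2$ for every $u\in\cU$. Also $\<e_0^{\otimes k},u^{\otimes k}\>=1$. Therefore $\Pi e_0^{\otimes k}=\bar U/\|\bar U\|^2$. This is a strictly positive combination of all the generators of $\cC$, so it lies in the interior of $\cC$ relative to $\cV$. Hence $\Pi S\in\cC$ for all small $g$.

The map $g\mapsto\Pi S$ is polynomial. Its image spans $\cV$, as one sees by taking $g=0$ and $g\in\cU$. So the preimage of any proper subspace of $\cV$ has measure zero. We can thus fix a small $g$ such that $\Pi S$ lies in $\cC$ and is not a linear combination of fewer than $D$ generators.

Let $X$ attain $m_{N-1}$, where $N\le D$. Then $X\ne\Pi S$. Optimality under rescaling of $X$ gives $\<X-S,X\>=0$. Since $X$ and $\Pi S$ lie in $\cV$,
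\[
\<X-S,\Pi S\>=\<X-\Pi S,\Pi S-X\>=-\|X-\Pi S\|^2<0 .
\]
As $\Pi S\in\cC$, some $u\in\cU$ satisfies $\<X-S,u^{\otimes k}\><0$. Adding a small positive multiple of $u^{\otimes k}$ to $X$ decreases its distance to $S$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:sym-lower}}

Let $B=2+2\|S\|$ and $K=K_1^N$, where
\[
K_1=\{v:\ 0\le v_0\le B,\ \ \|z\|_\infty\le2v_0,\ \ \|y\|\le v_0\}.
\]
The interior of $K_1$ lies in the half-space $v_0>0$, so Lemma \ref{lem:trap} is available. For $(v_1,\dots,v_N)\in K$, put $X=\sum_iv_i^{\otimes k}$. Then
\[
F=\|X-T_*\|^2=F_0+2MF_1+{\rm const},\qquad F_0=\|X-S\|^2,\qquad F_1=\sum_iQ(v_i)\ge0 .
\]

\noindent{\bf Step 1. A competitor.} If all $v_{i,0}$ are nonnegative and one is at least $B$, then $\|X\|\ge X(e_0)\ge B$, so $F_0>\|S\|^2\ge m_N$. Consequently, a combination attaining $m_N$ corresponds to a point of $K$. At this point $F_0+2MF_1=m_N$.

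\medskip
\noindent{\bf Step 2. Boundary points with $F_1=0$.} We claim that $F_0>m_N$ at such a point. Let $\bar v_i$ be $v_i$ with its $y$-coordinates set to zero, and let $\bar X=\sum_i\bar v_i^{\otimes k}$. Since $Q(v_i)=0$, each $\bar v_i$ is a nonnegative multiple of a point of $\cU$. By orthogonality,
\[
F_0=\|\bar X-S\|^2+\|X-\bar X\|^2\ge m_N+\|X-\bar X\|^2 .
\]
Some $v_i$ lies on $\partial K_1$. The case $\|z_i\|_\infty=2v_{i,0}>0$ is excluded by $Q(v_i)=0$, which leaves three cases.
\begin{itemize}
\item If $v_i=0$, then $F_0\ge m_{N-1}>m_N$ by Lemma \ref{lem:strict}.
\item If $v_{i,0}=B$, then $F_0>m_N$ by Step 1.
\item If $\|y_i\|=v_{i,0}>0$, put $\tilde y=(0,0,y_i)$. Then $X(e_0,\dots,e_0,\tilde y,\tilde y)>0$, while $\bar X$ vanishes on these arguments. So $X\ne\bar X$ and $F_0>m_N$.
\end{itemize}

\noindent{\bf Step 3. Choice of $M$.} By Step 2, $F_1$ is bounded below by a positive number on the compact set $\partial K\cap\{F_0\le m_N\}$. So $F_0+2MF_1>m_N$ on all of $\partial K$ when $M$ is large. Together with Step 1, this gives $\min_KF<\min_{\partial K}F$.

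For large $M$ we also have $\<Q,T_*\>=\<Q,S\>-M\|Q\|^2<0$, whereas $\<Q,X\>=F_1\ge0$ on $K$. Hence $X\ne T_*$ on $K$, and $\min_KF>0$. This proves \eqref{eq:trap}. \qed

\subsection{Order three: proof of Theorem \ref{thm:sym-cubic}}

As before, it suffices to verify \eqref{eq:trap} for one target of rank at most $r$. Let $q$ be the largest power of two with $136q\le r-1$. Then $272q\ge r$, so $N\le q^2$. Take the vectors \eqref{eq:w} with $k=3$ and the planar tags. Embed $V=V_1\oplus V_2\oplus V_3$, which has dimension at most $12q<d$, in $\R^d$. Choose a unit vector $o\perp V$, and set
\[
v_h=w_{1,h}+w_{2,h}+w_{3,h},\qquad T_*=\sum_{h\in H}v_h^{\otimes3}+o^{\otimes3}.
\]

\noindent{\bf Step 1. The rank.} Let $\ell_{j,h}(x)=\<w_{j,h},x\>$. There are linear forms $\ell'_{j,h}$ such that
\[
\sum_h(\ell_{1,h}+\ell_{2,h}+\ell_{3,h})^3=6\sum_h\ell_{1,h}\ell_{2,h}\ell_{3,h}+\sum_{j,h}\ell_{j,h}^2\,\ell'_{j,h}.
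\]
By Lemma \ref{lem:rank}, the first sum on the right is a sum of $16q$ products of three linear forms. In the second sum, $\ell_{j,h}^2$ is a combination of the three quadratic monomials in the two coordinates of $V_j$ indexed by $h_j$. There are at most $3\cdot3\cdot2q=18q$ such monomials in total. Collecting terms writes the second sum as at most $18q$ products of three linear forms. Each product is a sum of four cubes, because
\[
24xyz=(x+y+z)^3+(x-y-z)^3+(-x+y-z)^3+(-x-y+z)^3 .
\]
So $T_*$ has rank at most $136q+1\le r$.

\medskip
\noindent{\bf Step 2. The differential is injective.} Suppose that
\[
\sum_h\big(\delta_h\otimes v_h\otimes v_h+v_h\otimes\delta_h\otimes v_h+v_h\otimes v_h\otimes\delta_h\big)=0 .
\]
The tensors $w_{2,h}\otimes w_{3,h}$ are orthonormal, so the block $V^\perp\otimes V_2\otimes V_3$ shows that every $\delta_h$ lies in $V$. Let $\delta_{j,h}$ be its component in $V_j$. The block $V_1\otimes V_2\otimes V_3$ equals $J\delta$. By Proposition \ref{prop:rigid}, $\delta_{j,h}=\lambda_{j,h}w_{j,h}$ with $\sum_j\lambda_{j,h}=0$.

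The block $V_1\otimes V_1\otimes V_2$ is then $\sum_h(2\lambda_{1,h}+\lambda_{2,h})\,w_{1,h}\otimes w_{1,h}\otimes w_{2,h}$, a combination of orthonormal tensors. So $2\lambda_{1,h}+\lambda_{2,h}=0$. In the same way, the block $V_1\otimes V_2\otimes V_2$ gives $\lambda_{1,h}+2\lambda_{2,h}=0$. Hence all $\lambda_{j,h}$ vanish, and $\delta=0$.

\medskip
\noindent{\bf Step 3. The trap.} Let $\Delta=\sum_h[(v_h+\delta_h)^{\otimes3}-v_h^{\otimes3}]$. By Step 2, there is $\gamma'>0$ such that $\|\Delta\|^2\ge\gamma'\|\delta\|^2$ for all small $\delta$. The loss at $(v_h+\delta_h)_{h\in H}$ is
\[
\|\Delta-o^{\otimes3}\|^2=1+\|\Delta\|^2-2\sum_h\<o,\delta_h\>^3\ge1+\gamma'\|\delta\|^2-2\|\delta\|^3 ,
\]
and it equals $1$ at $\delta=0$. So \eqref{eq:trap} holds when $K$ is a small enough closed ball around $(v_h)_{h\in H}$. \qed

\end{document}
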